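\documentclass[draftcls,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Global Stability of Lorentzian Iterative Hard Thresholding: A Sharp Threshold with Prior Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lorentzian iterative hard thresholding (LIHT) recovers an $s$-sparse signal in $\R^n$ from $m$ impulsive measurements by descending a non-convex cost with scale $\gamma$. Available guarantees for such methods hold in a bounded region around the signal. We ask how large $\gamma$ must be for LIHT to succeed from every starting point, and how the answer changes when $k$ support indices are known. For Gaussian measurements and symmetric $\alpha$-stable noise of scale $\sigma$, we find the limiting probability of success for every $\alpha$, under polynomial growth conditions on the dimensions. Cauchy noise is the critical case. There the threshold is $\gamma=(\sigma/\pi)(\log\kappa+\Lambda)$, where $\Lambda$ has a shifted Landau distribution, $\kappa=s+d/\log(m/\sqrt d)$ and $d=\log\binom{n}{s-k}$. Above the threshold, every trajectory reaches a small neighborhood of the signal. Below it, the algorithm has a remote attracting fixed point on a wrong support. The number $\kappa$ counts how many of the largest outliers a sparse vector can fit at once, and it gives the exact benefit of the prior information.
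\end{abstract}

\section{Introduction}

Compressed sensing (CS) decoders built on the squared error are unreliable in heavy-tailed noise. One remedy is the Lorentzian cost \cite{CBA}, which grows only logarithmically in each residual. Carrillo and Barner \cite{CB} combined it with iterative hard thresholding \cite{BD} and with partially known support \cite{VL}. They tested the resulting algorithms, LIHT and LIHT-PKS, in several settings, including $\alpha$-stable noise. They left the optimal choice of the scale $\gamma$ open.

Later work shows that non-convex robust costs have no bad stationary points in a ball around the signal \cite{Loh,MBM,ZMSX}. These results are silent outside the ball. They cannot simply be extended: for a single location parameter, Reeds \cite{Reeds} proved that the number of false maxima of the Cauchy likelihood is asymptotically Poisson with mean $1/\pi$. A sparse decoder is more exposed, because it can choose its columns so as to fit the outliers.

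In this paper we determine when LIHT-PKS succeeds from every initial point. The mechanism is a balance of forces. Far from the signal, each unfitted measurement pulls the iterate inward with unit radial force. A fitted outlier $z_i$ can resist with force up to $|z_i|/(2\gamma)$. For one parameter, this is the mechanism behind Reeds' theorem. Our main task is to find how many outliers can resist together when the support is free. Under Cauchy noise the answer is
\begin{equation}\label{kappa}
\kappa=s+\frac{d}{\log(m/\sqrt d)},\qquad d=\log\binom{n}{s-k},
\end{equation}
to within a factor $1+o(1)$. Thus the algorithm becomes globally stable when $2\gamma m$ passes the sum of the $\kappa$ largest noise magnitudes. The harder direction is necessity. It requires a support on which all of these outliers exert nearly their maximal force and are in stable equilibrium. To our knowledge, no sharp threshold for global stability was known for a sparse decoder with a redescending score function.

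Section~\ref{sec:bg} reviews the algorithm, earlier results and the tools we use. Section~\ref{sec:up} states the main theorem and proves the sufficient conditions. Section~\ref{sec:low} constructs the spurious fixed points. Section~\ref{sec:stable} combines the two for $\alpha$-stable noise, and Section~\ref{sec:end} concludes.

\section{Background and Motivation}\label{sec:bg}

\subsection{Lorentzian iterative hard thresholding}

Let $y=\Phi x_0+z$. The $m\times n$ matrix $\Phi$ has i.i.d.\ $N(0,1)$ entries and rows $\phi_i$, and $z$ is independent of $\Phi$. The deterministic signal $x_0$ has support $S$ with $|S|=s$. A subset $T_0\subset S$ of size $k<s$ is known, and we write $u=s-k$. A support is \emph{admissible} if it has size $s$ and contains $T_0$. A vector is admissible if it vanishes outside such a support. There are at most $e^d$ admissible supports.

Let $H$ keep the entries in $T_0$ and the $u$ largest other entries in magnitude. LIHT-PKS is the recursion
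\begin{equation}\label{alg}
x^{(t+1)}=H\Big(x^{(t)}+\frac1m\Phi^TW_t(y-\Phi x^{(t)})\Big),\qquad
[W_t]_{ii}=\frac{\gamma^2}{\gamma^2+(y_i-\phi_i^Tx^{(t)})^2},
\end{equation}
with $W_t$ diagonal. This is the unit-step algorithm of \cite{CB} for the matrix $\Phi/\sqrt m$ and the signal $\sqrt m\,x_0$. LIHT is the case $k=0$.

\subsection{Earlier stability results}

Theorems 1 and 2 of \cite{CB} assert a contraction factor below $1/2$ for every $\gamma$. They do not hold as stated. In the normalization used there, the first iterate from zero has norm at most $\gamma\sqrt m/2$. This contradicts the asserted bound when $z=0$ and $\|x_0\|_2>\gamma\sqrt m$. The gap is that $W_t\preceq I$ gives no lower bound on $\Phi^TW_t\Phi$. We do not use these theorems.

Loh \cite{Loh} controls the stationary points of sparse robust estimators near the signal. Mei \emph{et al.} \cite{MBM} prove uniqueness of the local minimizer in a ball, with constants that depend on its radius. Zhang \emph{et al.} \cite{ZMSX} extend this to gross errors. Montanari and Saeed \cite{MS} count local minima in a bounded region, for Tukey regression among other models. Wang \emph{et al.} \cite{WDJ} show that a nonsmooth empirical risk can have spurious minima that the population risk lacks. The fixed points found here are also a finite-sample effect, but the cost is smooth and they leave every bounded region.

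\subsection{Probabilistic tools}

We use three published results.
\begin{itemize}
\item[(F1)] The singular values of an $N\times N'$ standard Gaussian matrix, $N\geq N'$, lie within $\sqrt{N'}+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ \cite{DS}.
\item[(F2)] Let $Y_i$ be independent, and let $F$ range over a VC-subgraph class of dimension $V$ with envelope $\bar F$. Then
\[
\E\sup_F\Big|\sum_i\big(F(Y_i)-\E F(Y_i)\big)\Big|\leq C\Big(V\sum_i\E\bar F(Y_i)^2\Big)^{1/2}.
\]
This is symmetrization and chaining with \cite[Thm.~2.6.7]{VW}. To bound $V$, we use that $N\geq s$ polynomials of bounded degree in $s$ variables have at most $(CN/s)^s$ sign patterns \cite{Warren}.
\item[(F3)] Let $I$ be a random $u$-subset of a finite set, with $\Prob(J\subset I)\leq q^{|J|}$ for every $J$. Keep each element independently with probability $\min\{1,Cq\log(2u)\}$, where $C$ is absolute. With probability at least $1/2$, the kept elements contain a possible value of $I$. This is the spread form of the theorem of Frankston, Kahn, Narayanan and Park \cite{FKNP}.
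\end{itemize}

\section{Global Stability of Lorentzian Iterative Hard Thresholding}\label{sec:up}

We first state the main result. We then analyze the iteration near the signal and far from it.

\subsection{Problem formulation and main result}

We let $m\to\infty$ and allow $n,s,k,x_0,\sigma,\gamma$ to depend on $m$. For a fixed $c_0>0$ we assume throughout that
\begin{equation}\label{regime}
m<n,\qquad m^{c_0}\leq d\leq m^{1-c_0},\qquad d\geq c_0\,s\log m .
\end{equation}
After decreasing $c_0$, the last condition follows from the others whenever a fixed positive fraction of the support is unknown. Bounded $s$ is allowed if $\log n$ is a power of $m$.

\begin{definition}
LIHT-PKS is \emph{globally stable} with constant $C_1$ if
\[
\limsup_{t\to\infty}\|x^{(t)}-x_0\|_2\leq C_1\gamma\sqrt{d/m}
\]
for every $x^{(0)}\in\R^n$ and every way of breaking ties. It is \emph{trapped} if it has a fixed point $x^*$, with $\|x^*-x_0\|_2\geq\gamma\sqrt m$, that attracts an open neighborhood of $x^*$.
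\end{definition}

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, and define
\[
\Lambda=\lim_{j\to\infty}\Big(\sum_{i\leq j}\Gamma_i^{-1}-\log j\Big).
\]
Campbell's formula gives $\E e^{-t\Lambda}=t^te^{-(1-\gamma_E)t}$, where $\gamma_E$ is Euler's constant. Thus $\Lambda$ is a standard Landau variable shifted by $1-\gamma_E$. For $\alpha$-stable noise with $\alpha<1$, let $\Xi$ be the limit in law of $\|z\|_1/(2\sigma m^{1/\alpha})$, a positive $\alpha$-stable variable. Both laws are continuous.

\begin{theorem}\label{main}
Fix $\alpha\in(0,2]$ and $C_0$. Let the $z_i$ be i.i.d.\ with characteristic function $\exp(-|\sigma\omega|^\alpha)$. Suppose that $\sigma\leq C_0\gamma$ and $\|x_0\|_2\leq C_0\gamma$. There is $C_1=C_1(\alpha,c_0,C_0)$ such that LIHT-PKS is globally stable with probability $p_*+o(1)$ and trapped with probability $1-p_*+o(1)$, where:
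\begin{enumerate}
\item if $\alpha>1$, then $p_*=1$;
\item if $\alpha=1$ and $\pi\gamma/\sigma-\log\kappa\to\tau\in[-\infty,\infty]$, then $p_*=\Prob(\Lambda<\tau)$;
\item if $\alpha<1$ and $\gamma/(\sigma m^{1/\alpha-1})\to\tau\in[0,\infty]$, then $p_*=\Prob(\Xi<\tau)$.
\end{enumerate}
\end{theorem}

The proof is completed in Section~\ref{sec:stable}. By scaling, we take $\gamma=1$ in all proofs and auxiliary statements. Put
\[
\ell=\log m,\qquad\eps=\ell^{-2},\qquad\Omega=e^{\sqrt\ell}.
\]
Note that $\Omega$ outgrows every power of $\ell$, while $\Omega=m^{o(1)}$. Constants $c,C>0$ depend only on the fixed parameters and may change between lines. Inequalities are meant for large $m$, and ``w.h.p.'' means with probability tending to one. Unmarked norms are Euclidean or spectral. We write $Z_j(w)$ for the sum of the $j$ largest $|w_i|$.

Let
\[
r=\Phi x-y,\qquad f(x)=\frac12\sum_i\log(1+r_i^2),\qquad
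\psi(t)=\frac{t}{1+t^2}=\int_0^\infty e^{-\omega}\sin(\omega t)\,d\omega .
\]
Then $|\psi|\leq1/2$, $|\psi'|\leq1$ and $\nabla f=\Phi^T\psi(r)$. One step of \eqref{alg} is $x^+=H(x-\nabla f(x)/m)$. By (F1) and a union bound, w.h.p.
\begin{equation}\label{rip}
\|\Phi_V\|^2\leq 3m/2\quad\text{for every union $V$ of three admissible supports.}
\end{equation}

\subsection{Stability guarantees}

In the rest of this section we assume the hypotheses of Theorem~\ref{main}, and write $h=x-x_0$ and $R=\|h\|$. The first estimate is of the local type found in \cite{MBM}.

\begin{proposition}\label{near}
For each constant $R_0$ there are constants $\vartheta<1$ and $C$ such that, w.h.p., every admissible $x$ with $R\leq R_0$ satisfies
\[
\|x^+-x_0\|\leq\vartheta\|x-x_0\|+C\sqrt{d/m}.
\]
\end{proposition}

\begin{IEEEproof}
Gaussian integration by parts gives $\E\nabla f(x)/m=ah$, where
\[
a=\int_0^\infty\omega\exp\big(-\omega-\omega^2R^2/2-(\sigma\omega)^\alpha\big)\,d\omega\in[c,1].
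\]
Put $e=\nabla f(x)/m-ah$. For a unit vector $v$, the number $v^Te$ is an average of $m$ independent centered variables with bounded sub-Gaussian norm. Take $1/m$-nets for $x$ and for $v$, with $v$ supported on a set $V$ as in \eqref{rip}. By \eqref{regime} they have $e^{Cd}m^{Cs}\leq e^{C'd}$ points. A union bound, with \eqref{rip} to pass from the nets, shows that w.h.p.\ $\|e_V\|\leq C\sqrt{d/m}$ for all $x$ and $V$.

Let $T$ and $T^+$ be admissible supports of $x$ and $x^+$. Set $V=T\cup T^+\cup S$ and $\bar x=x-ah$. The admissible vectors $\bar x_T$ and $\bar x_S$ lie at distances $a\|h_{S\setminus T}\|$ and $(1-a)\|h_{T\setminus S}\|$ from $\bar x$. The smaller distance is at most $a(1-a)R/\sqrt{a^2+(1-a)^2}$. Since $x^+$ is a nearest admissible vector to $\bar x-e_V$,
\[
\|x^+-x_0\|\leq\Big(1-a+\frac{a(1-a)}{\sqrt{a^2+(1-a)^2}}\Big)R+2\|e_V\|.
\]
The factor in parentheses is continuous and less than one on $[c,1]$.
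\end{IEEEproof}

Now let $L=m/(d\ell^{10})$. Define the outliers, and the outliers fitted by $x$, as
\[
\mathcal B=\{i:|z_i|>L\},\qquad\mathcal A(x)=\{i\in\mathcal B:|r_i|\leq\ell^5\}.
\]

\begin{proposition}\label{far}
W.h.p.\ the following implication holds. If $\|z\|_1\leq m\ell^2$ and
\begin{equation}\label{force}
\sum_{i\in\mathcal A(x)}|z_i|\leq2m(1-\eps)\quad\text{for every admissible }x,
\end{equation}
then LIHT-PKS is globally stable.
\end{proposition}

\begin{IEEEproof}
Condition on $z$ with $\|z\|_1\leq m\ell^2$, so that $|\mathcal B|\leq d\ell^{12}$. Consider
\[
Q=h^T\nabla f(x)=\sum_i(r_i+z_i)\psi(r_i).
\]
The $i$-th term is at most $1+|z_i|$ in magnitude. Its mean is
\[
\int_0^\infty te^{-t^2/2-t/R}\cos(tz_i/R)\,dt\geq1-C\min\{1,(1+|z_i|)/R\}.
\]
On each admissible support, the subgraph of this term is given by a quadratic inequality in $x$. Hence $N$ points admit at most $e^d(CN/s)^s$ patterns, and the VC dimension is $O(d)$. By (F2), the sum over $i\notin\mathcal B$ has expected maximal deviation at most
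\[
C\sqrt{d(m+L\|z\|_1)}\leq Cm\ell^{-4}.
\]
A term with $i\in\mathcal B$ is at least $-|z_i|/2$, and at least $-|z_i|\ell^{-5}$ if $i\notin\mathcal A(x)$. So w.h.p., for all admissible $x\neq x_0$,
\begin{equation}\label{Q}
Q\geq m-C\sum_i\min\Big\{1,\frac{1+|z_i|}{R}\Big\}-3m\ell^{-3}-\frac12\sum_{i\in\mathcal A(x)}|z_i|.
\end{equation}
In the same way, the mean weight $\bar W=m^{-1}\sum_i(1+r_i^2)^{-1}$ satisfies $\bar W\leq C/R+\ell\sqrt{d/m}$ for all such $x$.

Thresholding does not increase the norm, so $\|x^+\|\leq\|(x-\nabla f/m)_V\|$, with $V$ as in the previous proof. By \eqref{rip}, $\|(\nabla f)_V\|\leq2m\bar W^{1/2}$. Since $\|x_0\|\leq C_0$, we obtain
\begin{equation}\label{descent}
\|x^+\|^2\leq\|x\|^2-2Q/m+C\bar W^{1/2}.
\end{equation}

Let $R_1=m/(d\ell^{13})$, and let $R_0$ be a large constant. Suppose first that $R_0\leq R\leq R_1$. On $\mathcal A(x)$ we have $|z_i|\leq2|\phi_i^Th|$. Applying (F1) to the rows in $\mathcal B$, with a union bound over supports, bounds the last sum in \eqref{Q} by $Cd\ell^{12}R=o(m)$. By the law of large numbers, the first subtracted term is w.h.p.\ at most $m/4$. Thus $Q\geq m/2$, and the last term of \eqref{descent} is at most $1/2$.

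If instead $R>R_1$, then \eqref{force} and \eqref{Q} give $Q\geq\eps m/2$, while $\bar W^{1/2}=o(\eps)$.

In both cases $\|x\|^2$ falls by at least $\eps/2$. Every iterate after the initial one is admissible, so every trajectory reaches $R<R_0$. By Proposition~\ref{near} it stays there and satisfies the required bound.
\end{IEEEproof}

\subsection{The number of fitted outliers}

\begin{proposition}\label{capacity}
Fix $\delta>0$ and let $j=\lceil s+(1+\delta)d/\log(m/\sqrt d)\rceil$. W.h.p., if $\|z\|_1\leq m\ell^2$, then every admissible $x$ for which $\mathcal A(x)$ contains an index with $|z_i|\geq m/\Omega$ has $|\mathcal A(x)|<j$.
\end{proposition}

\begin{IEEEproof}
Condition on $z$. W.h.p.\ $\|\Phi x_0\|_\infty\leq\ell$. A violation then gives an admissible support $T$ and a set $I\subset\mathcal B$, with $|I|=j$ and $\|z_I\|\geq m/\Omega$, such that
\[
\mathrm{dist}(z_I,\mathrm{range}\,\Phi_{I,T})\leq2\ell^5\sqrt j\leq\chi\|z_I\|,\qquad
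\chi=2\ell^5\Omega\sqrt j/m=(\sqrt d/m)^{1-o(1)}.
\]
For fixed $I$ and $T$, the range is a uniformly random $s$-dimensional subspace of $\R^j$. The squared relative distance therefore has the $\mathrm{Beta}((j-s)/2,s/2)$ law. The event has probability at most $C^j\chi^{j-s}\leq e^{-(1+\delta-o(1))d}$. Since $j\asymp d/\ell$, the number of pairs $(I,T)$ is at most $\ell^{Cj}e^d=e^{(1+o(1))d}$.
\end{IEEEproof}

\section{Spurious Fixed Points with Prior Information}\label{sec:low}

This section shows that the bound of Proposition~\ref{capacity} is attained at attracting fixed points. No distributional assumption on $z$ is needed.

\begin{theorem}\label{trap}
Fix $\delta\in(0,1)$ and $C_2$. Let $w=y-\Phi_{T_0}(x_0)_{T_0}$ and $\zeta=\|w\|_\infty$. W.h.p.\ the following implication holds. If
\begin{equation}\label{heavy}
m\ell^{-2}\leq\zeta\leq m^{C_2},\qquad\|w\|_1\leq\ell^2\zeta,
\end{equation}
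and
\[
Z_j(w)\geq2m(1+\eps)\quad\text{for}\quad j=\Big\lfloor s+\frac{(1-\delta)d}{\log(\zeta/\sqrt d)}\Big\rfloor,
\]
then LIHT-PKS is trapped.
\end{theorem}

Condition on a vector $w$ that satisfies these hypotheses. It is independent of $K=\Phi_{T_0}$ and of the columns outside $S$. Changing the signs of rows, we may assume $w\geq0$. Let $B_0$ index its $j$ largest entries, and put
\[
p=\Big\lfloor\frac{\delta d}{2\log(\zeta/\sqrt d)}\Big\rfloor,\qquad b=j+p,\qquad D=\frac{n}{u\ell^3}.
\]
By \eqref{regime} and \eqref{heavy}, the numbers $j-s$, $p$ and $b$ are all of order $d/\ell$. Moreover,
\begin{equation}\label{budget}
(b-s)\log\frac{\zeta}{\sqrt b}\leq\Big(1-\frac\delta3\Big)d,\quad
u\log D=(1-o(1))d,\quad D\geq m^c,\quad\Omega e^{b/u}=D^{o(1)}.
\end{equation}

The proof uses two preparatory results. The first balances the forces on the known columns, which we cannot choose. The second lets us select the remaining columns.

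\subsection{Balancing the known support}

In this section $K_i$ denotes a row of $K$, and $K_B$ a set of rows.

\begin{proposition}\label{balance}
W.h.p.\ $\|K\|\leq2\sqrt m$ and $\max_i\|K_i\|^2\leq Cb$, and there are a set $B\supset B_0$ of size $b$ and a vector $\lambda^*\in\R^B$ with
\[
K_B^T\lambda^*=0,\qquad w_B^T\lambda^*=-m,\qquad\|\lambda^*\|_\infty\leq\tfrac12-\tfrac\eps3 .
\]
In addition, $\|K_B\|\leq C\sqrt{b\ell}$, and for all $a\in\R$ and $v\in\R^k$,
\begin{equation}\label{cond}
\|aw_B+K_Bv\|\geq c\big(|a|\zeta+\sqrt b\|v\|\big).
\end{equation}
\end{proposition}

\begin{IEEEproof}
The upper bounds on norms follow from (F1), with a union bound over all $B$. Also $\|K_{B_0}\|\leq3\sqrt j$. Since $j-k\geq cj$, the projection of $K_{B_0}$ onto $w_{B_0}^\perp$ has least singular value at least $c\sqrt j$. These two facts give \eqref{cond} already on the rows $B_0$.

For a fixed unit vector $v$, a volume bound gives $\Prob(\|K_{B_0}v\|_1\leq tj)\leq(3t)^j$. Take a $t/6$-net of the sphere with at most $(18/t)^k$ points, where $t$ is a small constant. A union bound shows that w.h.p.
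\begin{equation}\label{l1}
\|K_{B_0}v\|_1\geq cj\|v\|\quad\text{for all }v.
\end{equation}

We now cancel $F=\sum_{i\in B_0}K_i$, of norm at most $3j$, by matching pursuit \cite{MZ} with coefficients in $[0,1]$. Divide the other rows into $p$ groups of size at least $m^c$, and examine the groups in turn. Each group is independent of the current $F$. Except with probability $\exp(-m^{c'})$, it contains a row with $K_l^TF\leq-\varpi\|F\|$, where $\varpi=c''\sqrt\ell$. Add $l$ to $B$, and replace $F$ by $F+\nu_lK_l$, where
\[
\nu_l=\min\{1,\varpi\|F\|/(Cb)\}.
\]
This lowers $\|F\|^2$ by at least $\nu_l\varpi\|F\|$, and so lowers $\|F\|$ by at least $\nu_l\varpi/2$. At most $6j/\varpi=o(p)$ steps have $\nu_l=1$. Each other step multiplies $\|F\|$ by at most $1-c\ell/b$. At the end, $\|F\|\leq jm^{-c}$.

By \eqref{l1} and duality, $K_{B_0}^Te=-F$ for some $e$ with $\|e\|_\infty\leq Cm^{-c}$. Set $\nu_i=1+e_i$ on $B_0$. Then $K_B^T\nu=0$ and $w_B^T\nu\geq(1-Cm^{-c})Z_j(w)$. Take $\lambda^*=-m\nu/(w_B^T\nu)$.
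\end{IEEEproof}

\subsection{Selecting the unknown support}

The next statement transfers (F3) to independent samples.

\begin{proposition}\label{spread}
Let $\varphi\geq0$ be a symmetric function of $u$ independent Gaussian vectors, with $\E\varphi\geq1/2$. Suppose that, for $1\leq t\leq u$, its conditional expectation given any $t$ of the vectors is at most $D^t$. Then, with probability at least $1/4$, a sample of $\lceil CDu\log(2u)\rceil$ such vectors contains $u$ at which $\varphi>0$.
\end{proposition}

\begin{IEEEproof}
Draw $N$ vectors and give each $u$-subset the weight $\varphi$. Let $N\to\infty$ with everything else fixed. The kernel is bounded, so Hoeffding's inequality for $U$-statistics \cite{Hoeffding} applies, also after conditioning on any $t$ vectors. By a union bound, with probability tending to one, the total weight is at least $\frac14\binom Nu$ and the subsets containing any given $t$-set weigh at most $2D^t\binom{N-t}{u-t}$.

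The normalized weights then satisfy (F3) with $q=8Du/N$. The kept vectors are i.i.d.\ Gaussian. Their number exceeds eight times its mean with probability at most $1/8$. The claim follows.
\end{IEEEproof}

We apply this to a law under which $u$ columns are built around a prescribed approximate stationary point. The law is a smoothed version of the conditioning in the Kac--Rice formula. The use of column choices to pay for an accurate fit is familiar from sparse regression codes \cite{VJT}.

\begin{IEEEproof}[Proof of Theorem~\ref{trap}]
Fix $K$, $B$ and $\lambda^*$ as in Proposition~\ref{balance}. Let $P$ project $\R^B$ onto the orthogonal complement of $w_B$ and the columns of $K_B$. In this proof, set
\[
R=\frac{\Omega\zeta}{\sqrt b},\qquad M=\sqrt{b\Omega},\qquad\beta=\frac1{\Omega\sqrt b}.
\]
By \eqref{heavy},
\begin{equation}\label{scales}
\frac mR\leq\frac{\ell^2\sqrt b}{\Omega},\qquad\frac{mM}R=o(b),\qquad\frac m{MR}\leq\ell^2\Omega^{-3/2}.
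\end{equation}

\emph{Step 1: The planted law.} Draw $h=(\xi,\eta)$ uniformly from
\[
\Big[-\frac R{\Omega\sqrt s},\frac R{\Omega\sqrt s}\Big]^k\times\Big[\frac R{\sqrt u},\frac{2R}{\sqrt u}\Big]^u .
\]
Its density is at most $(\Omega\sqrt s/R)^s$. The unit vector $\theta=\eta/\|\eta\|$ has entries between $1/(2\sqrt u)$ and $2/\sqrt u$. With $g'$ standard Gaussian in $\R^B$, put
\[
\lambda=\lambda^*+\Omega^{-1}Pg'+\beta(I-P)g'.
\]
Discard the event $\|\lambda\|_\infty>1/2-\eps/4$, which has probability $o(1)$. For $i\in B$, define $r_i\in(-1,1)$ by $\psi(r_i)=\lambda_i$. Then $|r_i|\leq2|\lambda_i|\leq1-\eps/2$. For $l\notin B$, draw $r_l$ independently from $N(K_l^T\xi-w_l,\|\eta\|^2)$ conditioned on $|r_l|\geq M$.

Let $\hat\lambda=\lambda/\|\lambda\|$, extended by zeros, and let $G$ be an independent $m\times u$ standard Gaussian matrix. Define
\[
g=\frac{r+w-K\xi}{\|\eta\|},\qquad
X=g\theta^T+\big(I-(1-\beta)\hat\lambda\hat\lambda^T\big)G(I-\theta\theta^T).
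\]
With $A=[K,X]$ we have $Ah-w=r$. Also
\begin{equation}\label{gB}
\|g_B\|\leq C\ell^2\sqrt b/\Omega .
\end{equation}
Write $f_X(h')=\frac12\sum_i\log(1+(Ah'-w)_i^2)$.

Let $\mathsf n_a$ denote the $N(0,a^2I)$ density in the appropriate dimension. For a standard Gaussian $X$, the parts $X\theta$ and $X(I-\theta\theta^T)$ are independent. Hence, given $h$, the planted $X$ has density $L_{\rm in}L_{\rm out}$ with respect to the standard Gaussian law, where
\[
L_{\rm in}=\frac{\mathsf p(r_B)}{\mathsf n_{\|\eta\|}(\|\eta\|g_B)}\cdot\frac{\mathsf n_\beta(e)}{\mathsf n_1(e)},\qquad
L_{\rm out}=\prod_{l\notin B}\frac{\mathbf 1\{|r_l|\geq M\}}{\Prob(|r_l|\geq M\mid h)} .
\]
Here $e=(I-\theta\theta^T)X^T\hat\lambda$ is a vector of $\theta^\perp$, the probabilities refer to the Gaussian law, and $\mathsf p$ is the planted density of $r_B$. Since $|\psi'|\leq1$, we have $\mathsf p\leq\Omega^b\beta^{-k-1}$. The second factor of $L_{\rm in}$ is at most $\beta^{1-u}$. Using \eqref{scales} and \eqref{gB},
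\begin{equation}\label{Lmax}
L_{\rm in}L_{\rm out}\leq\Omega^{Cb}R^b\beta^{-s}.
\end{equation}

\emph{Step 2: A typical event.} Every vector of $\R^s$ is uniquely $ah+v$, where $v=(v_1,v_2)$ and $v_2\perp\theta$. Put $\|ah+v\|_*=|a|\zeta+\sqrt b\|v\|$. Let $X^J$ denote the columns indexed by $J$. Call $J$ \emph{small} if $1\leq|J|\leq(1-\delta/5)u$. For small $J$ of size $t$, the number $\rho=\|\theta_J\|^2$ satisfies
\begin{equation}\label{rho}
\rho\leq\min\{4t/u,\,1-\delta/20\}.
\end{equation}
Let $L_J$ be the Gaussian conditional expectation of $L_{\rm out}$ given $h$ and $X^J$. Let $\mathcal G$ be the set of undiscarded pairs $(h,X)$ with the following properties.
\begin{itemize}
\item[(G1)] $\|A_Bh'\|\geq c\|h'\|_*$ for all $h'$, and $\|PX_Bv_2\|\geq c\sqrt b\|v_2\|$ for $v_2\perp\theta$.
\item[(G2)] $\max_{l\notin B}\|A_l\|^2\leq Cb$ and $\sum_{l\notin B}r_l^{-2}\leq1/\Omega$.
\item[(G3)] $|\nabla f_X(h)^Th'|\leq\Omega^{-1/3}\|h'\|_*$ for all $h'$.
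\item[(G4)] $|\lambda^TX_B^i|\leq3\sqrt{b/u}$ and $|\theta_i\,g_B^TX_B^i|\leq b/u$ for every column $i$.
\item[(G5)] $L_J\leq D^{|J|/2}$ for every small $J$.
\end{itemize}
We check that $\mathcal G$ has planted probability $1-o(1)$.

For (G1), we have $A_B(ah+v)=a(w_B+r_B)+K_Bv_1+X_Bv_2$. The term $ar_B$ is negligible, since $\|r_B\|\leq\sqrt b=o(\zeta)$. Project the rest onto $\mathrm{range}(P)\cap\lambda^\perp$, which has dimension at least $b-k-2\geq u+cb$. Only the projection of $G_Bv_2$ survives, and by (F1) its norm is at least $c\sqrt b\|v_2\|$. This proves the second claim. Together with $\|X_Bv_2\|\leq3\sqrt b\|v_2\|$ and \eqref{cond}, it proves the first.

For (G2), each row of $X$ outside $B$ has density at most $2$ with respect to a Gaussian row. This gives the norm bound. It also gives
\begin{equation}\label{mom}
\E r_l^{-2}\leq C/(MR),\qquad\E|\psi(r_l)|\leq C\ell/R.
\end{equation}
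Now use \eqref{scales} and Markov's inequality.

For (G3), consider three kinds of direction. Along $h$,
\[
h^T\nabla f_X(h)=w_B^T\lambda+\sum_ir_i\psi(r_i)+\sum_{l\notin B}w_l\psi(r_l).
\]
The three terms are $-m+\beta w_B^Tg'$, $m-O(b)$ and $O(\|w\|_1/M)$. Their sum is w.h.p.\ $O(\zeta/\Omega)$.

On the known columns, the rows in $B$ contribute $K_B^T\lambda=\beta K_B^Tg'$, of norm $O(\sqrt{b\ell}/\Omega)$. By \eqref{mom}, the contribution of the other rows has a mean of norm at most $C\|K\|\sqrt m\,\ell/R$. Its total variance is at most $Cbm/(MR)$. By \eqref{scales}, its norm is w.h.p.\ at most $\sqrt{b/\Omega}$.

On $\theta^\perp$, the gradient given $h$ and $r$ is centered Gaussian. Its coordinate variance is $\beta^2\|\lambda\|^2+\sum_{l\notin B}\psi(r_l)^2\leq2/\Omega$. Its norm is therefore w.h.p.\ $O(\sqrt{b/\Omega})$. This proves (G3).

For (G4), the same estimates give
\[
|\lambda^Tg_B|\leq(b+m+\zeta)/R+\|K_B^T\lambda\|/\Omega\leq\sqrt b .
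\]
The variable $\lambda^TX_B^i$ is $\theta_i\lambda^Tg_B$ plus a centered Gaussian of variance at most $\Omega^{-2}$. The variable $g_B^TX_B^i$ is $\theta_i\|g_B\|^2$ plus a centered Gaussian of variance at most $\|g_B\|^2$. Use \eqref{gB} and a union bound over $i$.

For (G5), work under the Gaussian law. Given $X^J$, the entry $g_l$ is $N(\mu_l,1-\rho)$, where the $\mu_l=(X^J\theta_J)_l$ are independent $N(0,\rho)$. The excluded values of $g_l$ form an interval of length at most $2M/R$. By \eqref{rho}, the factors of $L_J$ are therefore $1+O((M/R)(|\mu_l|+\rho))$. They are independent, lie in $[0,2]$ and have mean one. For each fixed integer $q$,
\[
\E L_J^{q+1}\leq\exp\big(C_q\,m(M/R)^2\rho\big)\leq e^{C_qbt/u}.
\]
The planted probability that $L_J>D^{t/2}$ is at most $D^{-qt/2}\E L_J^{q+1}$. Summing over $J$ gives at most $\sum_{t\geq1}(ue^{C_qb/u}D^{-q/2})^t$. By \eqref{budget}, this is $o(1)$ for a large fixed $q$.

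\emph{Step 3: An exact local minimum.} Let $(h,X)\in\mathcal G$. Consider the convex set
\[
\mathcal O_X=\{h':\|A_Bh'-w_B\|_\infty\leq1-\eps/4\},
\]
which depends only on $X$. If $h'=h+ah+v\in\mathcal O_X$, then (G1) gives $|a|\leq C\sqrt b/\zeta$ and $\|v\|\leq C$. Outside $B$, the residual at $h'$ is $(1+a)r_l+aw_l+A_l^Tv$. Since $\sqrt b=o(M)$, its magnitude is at least $|r_l|/2$.

We have $\psi'(t)\geq-t^{-2}$. So, in an arbitrary direction $ah+v$, the rows outside $B$ contribute to the Hessian form at least
\[
-4\sum_{l\notin B}\frac{(ar_l+aw_l+A_l^Tv)^2}{r_l^2}\geq-\frac C\Omega\|ah+v\|_*^2 ,
\]
by (G2) and $m\leq\zeta^2/\Omega$. The rows in $B$ have $\psi'\geq\eps/16$. Hence
\[
\nabla^2f_X\succeq\frac\eps{20}A_B^TA_B\succ0\quad\text{on }\mathcal O_X .
\]
The ellipsoid $\|A_B(h'-h)\|\leq\Omega^{-1/4}$ lies in $\mathcal O_X$. On its boundary, (G1) and (G3) give
\[
f_X(h')-f_X(h)\geq\frac\eps{40}\Omega^{-1/2}-C\Omega^{-7/12}>0.
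\]
It therefore contains a local minimizer $h^*$ with positive definite Hessian. This is the only stationary point in $\mathcal O_X$, so it is determined by $X$.

\emph{Step 4: The planted law is spread.} Define
\[
\varphi(X)=\E_h\big[L_{\rm in}L_{\rm out}\mathbf 1_{\mathcal G}(h,X)\big].
\]
It is symmetric in the columns, and its Gaussian mean is $1-o(1)$.

Since $\|h\|\leq3R$, (G1) shows that $A_B$ has least singular value at least $c\sqrt b/\Omega$. By Step 3, all $h$ with $(h,X)\in\mathcal G$ lie within $C\Omega/\sqrt b$ of $h^*$. The probability of drawing $h$ in that ball is at most $(C\Omega^2/(R\sqrt b))^s$. With \eqref{Lmax} and \eqref{budget},
\[
\varphi\leq\Omega^{Cb}(\zeta/\sqrt b)^{b-s}\leq e^{(1-\delta/4)d}\leq D^{(1-\delta/5)u}.
\]
This verifies the hypothesis of Proposition~\ref{spread} for nonempty sets that are not small.

Now let $J$ be small, with $|J|=t$. Fix $h$ and $X^J$, and integrate over the other columns. The integrand vanishes unless $L_J\leq D^{t/2}$ and
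\begin{equation}\label{smin}
\|PX_B^Jv\|\geq c\sqrt b\|v\|\quad\text{for all }v\in\R^J.
\end{equation}
Indeed, by \eqref{rho} the component of $v$ orthogonal to $\theta$ has norm at least $c\|v\|$. Thus \eqref{smin} follows from (G1) and \eqref{gB}. Of the other conditions in $\mathcal G$, retain only (G4) for $i\in J$. The integral is then bounded by four factors.

First, the rows outside $B$ give $L_J\leq D^{t/2}$.

Second, consider the vectors that vanish on $J$ and are orthogonal to $\theta$. They form a space of dimension $u-t-1$. Given $X^J$ and $g_B$, the component of $e$ in this space is standard Gaussian. Integrating it out reduces $\mathsf n_\beta(e)/\mathsf n_1(e)$ to at most $\beta^{-t}$.

Third, given $X^J$, the vector $g_B$ is $N(X_B^J\theta_J,(1-\rho)I)$. By (G4) and \eqref{rho}, the ratio of this density to the standard one is at most
\[
(1-\rho)^{-b/2}\exp(g_B^TX_B^J\theta_J)\leq e^{Cbt/u}.
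\]

Fourth, there remains the integral of $\mathsf p$ over the set $\|(X_B^J)^T\lambda\|_\infty\leq3\sqrt{b/u}$. Before discarding, $(X_B^J)^T\lambda$ is Gaussian. By \eqref{smin} its covariance is at least $cb\Omega^{-2}I$. The integral is thus at most $(C\Omega/\sqrt u)^t$.

The product of the four factors is at most
\[
D^{t/2}\big(C\Omega^2\sqrt{b/u}\,e^{Cb/u}\big)^t\leq D^t,
\]
by \eqref{budget}. The bound survives averaging over $h$.

\emph{Step 5: The fixed point.} The $n-s$ columns outside $S$ contain $\lfloor\ell\rfloor$ disjoint samples of the size required by Proposition~\ref{spread}. So w.h.p.\ some set $U$ of $u$ such columns has $\varphi(\Phi_U)>0$. Place the corresponding $h^*$ on $T=T_0\cup U$, and add $(x_0)_{T_0}$. The resulting $x^*$ is a local minimizer of $f$ on $T$, with positive definite restricted Hessian.

By (G1) and Step 3, the entries of $x^*$ on $U$ are at least $R/(2\sqrt u)$, which tends to infinity. In particular, $\|x^*-x_0\|\geq R/2\geq\sqrt m$. By \eqref{rip}, every entry of $\nabla f/m$ is at most $1$ in magnitude. Near $x^*$ the operator $H$ therefore selects $T$, and the iteration becomes gradient descent on $T$. By \eqref{rip} again, the restricted Hessian of $f/m$ at $x^*$ has its eigenvalues in $(0,3/2]$. Hence $x^*$ is an attracting fixed point.
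\end{IEEEproof}

\section{Results for $\alpha$-Stable Noise}\label{sec:stable}

\subsection{The threshold}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
The two events are disjoint for large $m$, so it suffices to bound each probability from below. W.h.p.\ $\|w-z\|_\infty\leq\ell$ and $\|w-z\|_1\leq Cm$.

\emph{The case $\alpha>1$.} The noise has bounded mean magnitude and $L\to\infty$. Thus $\|z\|_1=O(m)$ and $\sum_{i\in\mathcal B}|z_i|=o(m)$ in probability. Proposition~\ref{far} applies.

\emph{The case $\alpha=1$.} The ordered magnitudes have the joint law of $\sigma\cot(\pi\Gamma_i/(2\Gamma_{m+1}))$. Also $|\cot t-1/t|\leq1$ on $(0,\pi/2]$. Hence, for $j\to\infty$ with $j=o(m)$,
\begin{equation}\label{landau}
\frac{\pi Z_j(z)}{2\sigma m}-\log j\longrightarrow\Lambda\quad\text{in law}.
\end{equation}
In probability, $\|z\|_1=O(\sigma m\ell)$ and $\|z\|_\infty\asymp\sigma m$.

Suppose that $\tau>-\infty$. The sum of the $|z_i|$ that lie between $L$ and $m/\Omega$ has variance at most $\sigma m^2/\Omega$. Its mean is at most
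\[
\frac{2\sigma m}\pi\log\frac m{L\Omega}\leq\frac{2\sigma m}\pi\Big(\log\kappa-\frac{\sqrt\ell}2\Big).
\]
Since $\pi/\sigma\geq\log\kappa-O(1)$, this sum is w.h.p.\ at most $2m(1-\eps)$. This gives \eqref{force} whenever $\mathcal A(x)$ contains no outlier of size at least $m/\Omega$. Otherwise, Proposition~\ref{capacity} bounds the sum in \eqref{force} by $Z_{\lceil(1+\delta)\kappa\rceil}(z)$. By \eqref{landau} and $\eps\log\kappa\to0$, global stability has probability at least
\[
\Prob\big(\Lambda<\tau-\log(1+\delta)\big)-o(1).
\]

Suppose that $\tau<\infty$. Then $c/\ell\leq\sigma\leq C_0$. W.h.p.\ \eqref{heavy} holds and $\zeta=m^{1+o(1)}$. For $\delta<1/2$, the index $j$ of Theorem~\ref{trap} is then at least $j'=\lfloor(1-2\delta)\kappa\rfloor$, and $Z_j(w)\geq Z_{j'}(z)-\kappa\ell$. By \eqref{landau}, the algorithm is trapped with probability at least
\[
\Prob\big(\Lambda>\tau-\log(1-2\delta)\big)-o(1).
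\]
Let $\delta\to0$ in both bounds.

\emph{The case $\alpha<1$.} If $\|z\|_1\leq2m(1-\eps)$, both conditions of Proposition~\ref{far} hold. This has probability $\Prob(\Xi<\tau)+o(1)$.

Now let $\tau<\infty$. By the series representation of stable sums \cite{LWZ}, the ratio $\|z\|_1/\|z\|_\infty$ is tight, and $Z_j(z)/\|z\|_1\to1$ in probability when $j\to\infty$. Hence \eqref{heavy} holds w.h.p.\ with $C_2=2/\alpha$. The remaining hypothesis of Theorem~\ref{trap} holds with probability $\Prob(\Xi>\tau)+o(1)$.
\end{IEEEproof}

\subsection{Parameter tuning and partially known support}

The rule proposed in \cite{CB} sets $\gamma$ to half the distance between the $0.125$ and $0.875$ quantiles of $y$. For $k=0$ we have $w=y$. Since the proof of Theorem~\ref{trap} conditions on $w$, it covers this data-dependent choice. Under Cauchy noise with $\|x_0\|=O(\sigma)$, the rule gives $\gamma\asymp\sigma$, and LIHT is w.h.p.\ trapped. The traps are remote, however. For every $\gamma$ allowed in Theorem~\ref{main}, Proposition~\ref{near} shows that the trajectory from zero avoids them. Below the threshold, the initialization is therefore a necessary part of any guarantee.

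Formula \eqref{kappa} gives the value of prior information under Cauchy noise. Suppose that $k/s\to\varrho<1$. If $n=m^{a_1}$ and $s=m^{a_2}$, with $0<a_2<1<a_1$, then
\[
\frac\kappa s\longrightarrow1+(1-\varrho)\,\frac{a_1-a_2}{1-a_2/2}.
\]
If instead $n$ grows faster than every power of $m$, knowing a fraction $\varrho$ of the support lowers the threshold by $(\sigma/\pi)\big(\log\frac1{1-\varrho}+o(1)\big)$.

\section{Concluding Remarks}\label{sec:end}

We have determined when LIHT-PKS is stable from every starting point under symmetric $\alpha$-stable noise. For $\alpha>1$, a scale comparable to the signal and noise levels suffices. For $\alpha<1$, the scale must exceed half the mean noise magnitude, whatever part of the support is known within \eqref{regime}. For Cauchy noise the threshold is logarithmic in $\kappa$, it has Landau fluctuations, and prior information shifts it by an explicit amount.

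The results are asymptotic, and the proofs give no useful error rate at moderate $m$. They concern the unit-step iteration with Gaussian measurements. The adaptive step of \cite{CB}, structured matrices and the regime $m\asymp d$ are not covered.

\end{document}
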